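# Chains of Coherent Areas as Worst-Case Topologies of Undirected Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tightly connected group of linear systems responds as one node, whose dynamics are a scaled harmonic mean of those of its members. We ask whether such coherent areas also account for networks that are far from coherent. We fix a collection of heterogeneous SISO nodes, coupled through a common filter and an undirected weighted graph. We show that every closed-loop pole, other than the poles and zeros of the nodes and the filter, is exactly a pole of a *chain* of coherent areas formed from the same nodes. The chain can be chosen to dominate the original Laplacian in the semidefinite order. Consequently, when the weights have no upper bound, weighted paths give the supremum of the gain and of the incoherence under any lower bound on algebraic connectivity. If all loop transfer functions are positive at one point of the positive real axis, paths also decide whether some topology places a pole in a given open region. Under the same condition, the best topology-independent $\mathcal H_\infty$ bound has an exact formula involving finitely many symmetric eigenvalue problems at each complex frequency. No path can be omitted: for each labelled path on $n\ge3$ nodes, we construct stable nodes that can be destabilized, but only by graphs containing that path.

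## 1 Introduction

Power grids, vehicle formations and sensor networks are often built from known devices whose interconnection is uncertain. One then needs to know what these devices can do over all topologies. For identical nodes, the network decouples along the eigenvectors of the Laplacian and only its eigenvalues matter [2]. For heterogeneous nodes there is no such decoupling, and the closed loop depends on all $\binom n2$ edge weights.

Min, Pates and Mallada [1] describe one extreme of this family. As the algebraic connectivity grows, the transfer matrix approaches a rank-one matrix determined by the harmonic mean of the node dynamics, so the group becomes a single *coherent area*. Their time-domain analysis of this regime assumes an $\mathcal H_\infty$ bound that holds for every Laplacian, and they verify it under a passivity condition. Other topology-independent or decentralized guarantees use convex hulls, multipliers and phases [3–7]. These conditions are sufficient. They do not identify the worst topology for a given list of nodes, nor the best bound.

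### 1.1 Our contribution

We ask the following question. *Can the poles and peak responses of an arbitrary network be reproduced by merging its nodes into coherent areas and wiring the areas in some simple way?* The answer is that it suffices to wire them in a line. We consider SISO nodes, a common coupling filter, and undirected nonnegative weights with no upper bound.

- Every closed-loop pole that is not a pole or zero of a node or of the filter is a pole of a chain of coherent areas. The chain is at least as stiff as the original network (Theorem 3). No weak-coupling or time-scale assumption is involved.
- At each such frequency, paths give the supremum of the gain and of the incoherence measure of [1], under any lower bound on $\lambda_2(L)$ (Theorem 4 and Corollary 5).
- Under a sign condition at one real point, some topology has a pole in a given open region if and only if some path does (Theorem 6). For $n\ge3$, a family of graphs is a universal stability test exactly when it covers every Hamiltonian path (Theorem 7).
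- Under the same condition, we give an exact formula, free of edge weights, for the best constant in the uniform $\mathcal H_\infty$ hypothesis of [1] (Theorem 8).

The chain depends on the pole or frequency considered, and its weights may be much larger than the original ones. To our knowledge, no exact reduction of this kind was known for heterogeneous nodes.

### 1.2 Other related work

**Extreme point theorems.** The edge theorem [8] reduces the stability of a polytope of polynomials to that of its edges. Our characteristic polynomial is multi-affine in the weights, and for multi-affine families such reductions fail in general [9]. Our reduction uses symmetry and the sign pattern of a Laplacian instead.

**Extremal graphs.** Paths minimize algebraic connectivity among connected unweighted graphs [10], which makes them poor topologies for identical nodes. Our mechanism is different, since our paths are at least as well connected as the graphs they replace. Peng and Liu [11] recently showed that the Laplacian spectrum does not determine the stability of a heterogeneous network. We determine which graphs must be examined when the Laplacian is unknown.

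**Tools.** The inequality behind Lemma 2 is the standard comparison of an edge with a path, as used in support theory [12]. Appendix B uses Kron reduction [13]. We also use the Autonne–Takagi factorization [14]: every complex symmetric $A$ equals $U\Sigma U^\top$, with $U$ unitary and $\Sigma$ the diagonal matrix of singular values. The new step is to combine three path comparisons, taken $60^\circ$ apart, so that a network is stiffened while a complex pole stays fixed.

### 1.3 Paper organization

Section 2 introduces coherent areas and chains. Section 3 proves the reduction at one frequency, and Section 4 derives its consequences for stability and uniform gain. Section 5 treats generator networks, and Section 6 concludes. Longer proofs are in the appendices.

*Notation:* We write $j=\sqrt{-1}$ and $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, the $i$th unit vector is $e_i$, and $\overline x$ is the entrywise conjugate of $x$. The norm $\|\cdot\|$ is Euclidean or spectral. A complex matrix is *symmetric* if $A^\top=A$. A *Laplacian* is a real symmetric matrix with zero row sums and nonpositive off-diagonal entries $-w_{il}$.

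## 2 Problem Setup

Let $g_i=b_i/a_i$, $i\in[n]$, be the node dynamics and $f=b_0/a_0$ the coupling dynamics. All are nonzero, proper, real rational functions in lowest terms. As in [1], the transfer matrix and the coherent dynamics are
$$T_L=(I+\operatorname{diag}\{g_i\}fL)^{-1}\operatorname{diag}\{g_i\},\qquad \bar g=\Big(\frac1n\sum_i g_i^{-1}\Big)^{-1}.$$
The *poles* of the network are the roots of
$$\chi_L=\det\big(a_0\operatorname{diag}\{a_i\}+b_0\operatorname{diag}\{b_i\}L\big).$$

Let $\Omega$ be the set of points at which $f$ and all $g_i$ are finite and nonzero. Its complement is finite. For $s\in\Omega$, put
$$Z(s)=\operatorname{diag}\{1/(f(s)g_i(s))\}.$$
Then $T_L(s)=f(s)^{-1}(Z(s)+L)^{-1}$, and $s$ is a pole exactly when $Z(s)+L$ is singular.

To include coherent areas, we allow infinite weights. An *interconnection* is a point $w$ of the compact cube $\mathcal W=[0,\infty]^{\binom n2}$. Its energy is
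$$E_w(x)=\sum_{i<l}w_{il}(x_i-x_l)^2,\qquad x\in\mathbb R^n,$$
with $\infty\cdot0=0$. We identify a finite $w$ with its Laplacian. We write $w'\succeq w$, and call $w'$ *stiffer*, if $E_{w'}\ge E_w$. For Laplacians this is the semidefinite order.

The *areas* of $w$ are the connected components of its graph of infinite weights. Let $\Pi\in\{0,1\}^{n\times k}$ be their indicator matrix. Let $\hat L$ be the $k\times k$ Laplacian obtained by summing the weights between each pair of areas. For a complex symmetric $Z$, call $w$ *$Z$-singular* if
$$M=\Pi^\top Z\Pi+\hat L$$
is singular. Otherwise put $S_w(Z)=\Pi M^{-1}\Pi^\top$.

A point $s\in\Omega$ is a pole of $w$ if $w$ is $Z(s)$-singular. At other points of $\Omega$ we set $T_w(s)=S_w(Z(s))/f(s)$. Norms involving $S_w$ or $T_w$ are $+\infty$ in the singular case.

Thus $T_w$ describes the network in which each area $A$ is replaced by the aggregate node $(\sum_{i\in A}g_i^{-1})^{-1}$ of [1]. A single area gives $T_w=\frac1n\bar g\mathbf 1\mathbf 1^\top$.

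**Definition.** A *chain* is an interconnection whose areas can be ordered so that $\hat L$ is tridiagonal. Its *links* join consecutive areas and may have weight zero. A *path* is a Laplacian whose graph is a Hamiltonian path on $[n]$.

### 2.1 Motivating example: semidefiniteness is not enough

Suppose that $Z(s)=\operatorname{diag}\{j,j,z_3\}$ at some frequency, with $z_3=-(1+j)/10$. Take $q=(2,-1,-1)^\top/\sqrt5$. The matrix $qq^\top$ is positive semidefinite and annihilates $\mathbf 1$. Moreover, $Z+qq^\top$ is singular, because $1+q^\top Z^{-1}q=0$.

Yet no Laplacian has a pole at $s$. Suppose $(Z+L)x=0$. The imaginary part of $\overline x^\top(Z+L)x$ gives
$$|x_1|^2+|x_2|^2=|x_3|^2/10.$$
If node 3 is isolated, then $x_3=0$. If it has weighted degree $d>0$, the third row says that $(1+z_3/d)x_3$ is a convex combination of $x_1$ and $x_2$. Since $|1+z_3/d|\ge1/\sqrt2$, again $x_3=0$. In both cases $x=0$.

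An argument that uses only $L\succeq0$ and $L\mathbf 1=0$ therefore cannot locate the attainable poles exactly.

### 2.2 Goal of this work

We seek a small class of topologies that exhibits all attainable poles and the largest attainable gains. We also want the reduction to respect connectivity requirements.

Call a class $\mathcal L$ of Laplacians *monotone* if it contains every Laplacian stiffer than one of its members. Examples are all Laplacians, those with $\lambda_2(L)\ge\lambda$, and those obeying upper bounds on effective resistances.

## 3 Chains in Frequency Domain

We begin with two lemmas. The first shows that infinite weights behave as limits of finite ones.

**Lemma 1.** *Let $R_w=S_w(I)$, and let $Z$ be complex symmetric.*

*(a) The map $w\mapsto R_w$ is continuous on $\mathcal W$, and $w'\succeq w$ if and only if $R_{w'}\preceq R_w$.*

*(b) An interconnection $w$ is $Z$-singular if and only if*
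$$\Delta(w,Z):=\det(I+R_w(Z-I))=0.$$
*The map $w\mapsto S_w(Z)$ is continuous at nonsingular $w$, and its norm tends to $\infty$ at singular $w$.*

*(c) The chains form a closed set. If a chain $w$ is stiffer than a Laplacian $L$, then some sequence of paths $P_m\succeq L$ converges to an interconnection with the same energy as $w$.*

The proof is in Appendix A. The second lemma flattens a graph along a real vector.

**Lemma 2.** *Let $L$ be a $k\times k$ Laplacian, and let $v\in\mathbb R^k$ have distinct entries. There is a Laplacian $P$, supported on the path that visits the nodes in increasing order of $v$, such that $P\succeq L$ and $Pv=Lv$.*

**Proof.** Relabel so that $v_1<\dots<v_k$. For $i<l$, the Cauchy–Schwarz inequality gives
$$(x_l-x_i)^2\le(v_l-v_i)\sum_{m=i}^{l-1}\frac{(x_{m+1}-x_m)^2}{v_{m+1}-v_m},$$
with equality at $x=v$. Multiply by $w_{il}$ and sum. The right side becomes $x^\top Px$ for a Laplacian $P$ with the required support. Thus $P-L\succeq0$ and $v^\top(P-L)v=0$, so $(P-L)v=0$. ∎

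### 3.1 Poles of chains

Lemma 2 preserves a real mode shape. A complex mode shape is a configuration of points in the plane, and in general no chain preserves it. We let the shape change and preserve only the pole.

**Theorem 3.** *Let $Z$ be complex symmetric and let $w$ be $Z$-singular. Then there is a $Z$-singular chain $w^\star\succeq w$. In particular, every pole in $\Omega$ of a network with Laplacian $L$ is a pole of a chain stiffer than $L$.*

**Proof.** By Lemma 1, the $Z$-singular interconnections stiffer than $w$ form a nonempty compact set. Choose $w'$ in this set minimizing $\operatorname{tr}R_{w'}$. By Lemma 1(a),

> (∗) every $Z$-singular interconnection stiffer than $w'$ has the same energy as $w'$.

Let $\Pi,\hat L,M$ belong to $w'$. If $w'$ has one area, it is a chain. So assume it has at least two.

*Step 1: the null vector.* Every nonzero $\xi\in\ker M$ has distinct entries. Otherwise, merge two areas with equal entries. This replaces $M$ by $Q^\top MQ$, where $Q$ is the indicator matrix of the merger. Since $\xi$ lies in the range of $Q$, the new interconnection is singular, contradicting (∗).

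A kernel of dimension two would contain a nonzero vector with two equal entries. Hence $\ker M$ is spanned by one vector $\xi$. Since $M$ is symmetric,
$$\operatorname{adj}M=c\,\xi\xi^\top,\qquad c\ne0. \tag{1}$$

*Step 2: three projections.* The vector $\operatorname{Re}(e^{-j\phi}\xi)$ has distinct entries for all but finitely many $\phi$ modulo $\pi$. Choose three such angles of the form $\phi_l=\phi_0+l\pi/3$, $l=0,1,2$. Write
$$e^{-j\phi_l}\xi=v_l+ju_l,\qquad v_l,u_l\text{ real}.$$
Let $P_l$ be given by Lemma 2 for $\hat L$ and $v_l$, and put $D_l=P_l-\hat L$. Then $D_l\succeq0$ and $D_lv_l=0$, so
$$\xi^\top D_l\xi=-e^{2j\phi_l}\eta_l,\qquad \eta_l:=u_l^\top D_lu_l\ge0. \tag{2}$$

If some $\eta_l=0$, then $D_l\xi=0$. The chain with the areas of $w'$ and Laplacian $P_l$ is then singular and stiffer than $w$, as required.

*Step 3: the remaining case is impossible.* Suppose that all $\eta_l>0$. Define $F:\mathbb R^3\to\mathbb C$ by
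$$F(\tau)=\det\Big(M+\sum_{l}\frac{\tau_l}{\eta_l}D_l\Big).$$
We have $F(0)=0$. By (1) and (2), $\partial_lF(0)=-c\,e^{2j\phi_l}$. These three numbers have equal modulus and are $120^\circ$ apart. Hence the real derivative of $F$ at $0$ is onto $\mathbb C$, and its kernel is spanned by $(1,1,1)$.

By the implicit function theorem, the zeros of $F$ near $0$ form a curve tangent to $(1,1,1)$. So $F(\tau)=0$ for some $\tau$ with positive entries and $\sum_l\tau_l/\eta_l<1$. The matrix
$$\hat L+\sum_l\frac{\tau_l}{\eta_l}D_l$$
is a convex combination of $\hat L,P_0,P_1,P_2$, and is therefore a Laplacian. It dominates $\hat L$, differs from it, and gives a singular interconnection. This contradicts (∗). ∎

**Remark (areas are needed).** Let $Z=\operatorname{diag}\{j,j,j,-\tfrac32(1+j)\}$. The unit-weight star centered at node 4 is $Z$-singular. Now let $(Z+L)x=0$ for any Laplacian $L$ and $x\ne0$. The identities $\mathbf 1^\top Zx=0$ and $\operatorname{Im}\overline x^\top Zx=0$ give
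$$|x_1+x_2+x_3|^2=\tfrac92|x_4|^2=3(|x_1|^2+|x_2|^2+|x_3|^2).$$
Hence $x_1=x_2=x_3\ne0$, and the first three rows force $w_{14},w_{24},w_{34}>0$. No path has this pole. The two-area chain $\{1,2,3\}$–$\{4\}$ with weight 3 has it.

**Remark (symmetry).** Theorem 3 does not need $Z$ to be diagonal, so $Z$ may include a fixed reciprocal network with arbitrary line dynamics. Undirected coupling is needed. If $\mu$ is a nonreal eigenvalue of the Laplacian of a directed cycle, then that cycle is singular for $Z=-\mu I$, and no chain is.

### 3.2 Gain and incoherence of chains

Applying Theorem 3 to a rank-one modification of $Z$ transfers it from poles to frequency responses.

**Theorem 4.** *Let $s\in\Omega$ and $w\in\mathcal W$, and suppose that no chain stiffer than $w$ has a pole at $s$.*

*(a) For every $u\in\mathbb C^n$, some chain $w^\star\succeq w$ satisfies $u^\top T_{w^\star}(s)u=u^\top T_w(s)u$.*

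*(b) For every complex symmetric $C$, some chain $w^\star\succeq w$ satisfies $\|T_{w^\star}(s)-C\|\ge\|T_w(s)-C\|$.*

**Proof.** Put $Z=Z(s)$. By Theorem 3, $w$ is not $Z$-singular. Let $c=u^\top S_w(Z)u$.

Suppose $c\ne0$, and put $Z'=Z-uu^\top/c$. By the matrix determinant lemma, an interconnection $w'$ that is not $Z$-singular is $Z'$-singular exactly when $u^\top S_{w'}(Z)u=c$. Theorem 3 applied to $Z'$ now gives (a).

If $c=0$, approximate $u$ by vectors with $c\neq0$, which is possible because $S_w(Z)$ is symmetric and nonzero. The chains stiffer than $w$ form a compact set on which $w'\mapsto S_{w'}(Z)$ is continuous, so (a) passes to the limit.

The Autonne–Takagi factorization gives $\|A\|=\max_{\|u\|=1}|u^\top Au|$ for symmetric $A$. Applying (a) to a maximizer for $A=T_w(s)-C$ proves (b). ∎

**Corollary 5.** *For every monotone class $\mathcal L$, every $s\in\Omega$ and every complex symmetric $C$,*
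$$\sup_{L\in\mathcal L}\|T_L(s)-C\|=\sup_{\text{paths }P\in\mathcal L}\|T_P(s)-C\|.$$
*In particular, if $\bar g(s)$ is finite, then for every $\lambda\ge0$,*
$$\sup_{\lambda_2(L)\ge\lambda}\Big\|T_L(s)-\frac1n\bar g(s)\mathbf 1\mathbf 1^\top\Big\|=\sup_{\substack{\text{paths }P\\ \lambda_2(P)\ge\lambda}}\Big\|T_P(s)-\frac1n\bar g(s)\mathbf 1\mathbf 1^\top\Big\|.$$

**Proof.** Fix $L\in\mathcal L$. Either a chain stiffer than $L$ has a pole at $s$, or Theorem 4(b) applies. In both cases some chain $w^\star\succeq L$ has $\|T_{w^\star}(s)-C\|\ge\|T_L(s)-C\|$. By Lemma 1(b) and (c), the left side is a limit of values at paths $P_m\succeq L$. These paths lie in $\mathcal L$. ∎

Taking suprema over $s$ gives the same identities for frequency bands and $\mathcal H_\infty$ norms.

## 4 Implications on Topology-Independent Stability

An area can be singular at every frequency, for instance when $g_1=-g_2$. The following condition excludes this.

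**Assumption 1.** There is a real $s_1>0$ in $\Omega$ with $f(s_1)g_i(s_1)>0$ for all $i$.

It holds whenever the high-frequency gains of all $fg_i$ are positive, as in consensus and swing models. It requires neither passivity nor stability. Since $Z(s_1)$ is positive definite, no interconnection has a pole at $s_1$.

### 4.1 Paths as a stability test

**Theorem 6.** *Let Assumption 1 hold, and let $\mathcal O\subset\mathbb C$ be open. If the network with Laplacian $L$ has a pole in $\mathcal O$, then so does the network with some path $P\succeq L$. Hence a monotone class is free of poles in $\mathcal O$ if and only if its paths are.*

**Proof.** Let $s_0\in\mathcal O$ be a pole. Suppose first that $s_0\in\Omega$. Take a chain $w^\star\succeq L$ from Theorem 3 and paths $P_m\succeq L$ from Lemma 1(c). The analytic functions $\Delta(P_m,Z(s))$ converge locally uniformly on the connected set $\Omega$ to $\Delta(w^\star,Z(s))$. The limit vanishes at $s_0$ but not at $s_1$. By Hurwitz's theorem, $P_m$ has a pole in $\mathcal O$ for large $m$.

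Now let $s_0\notin\Omega$. The value $\chi_{L'}(s_0)$ is a polynomial in the weights of $L'$. If this polynomial is zero, any path with sufficiently large weights works. Otherwise, an arbitrarily small increase of the weights of $L$ gives $L'\succeq L$ with $\chi_{L'}(s_0)\ne0$. Since $\chi_L\not\equiv0$, Hurwitz's theorem gives $\chi_{L'}$ a root in a punctured disc about $s_0$ contained in $\mathcal O\cap\Omega$. The first case applies to $L'$. ∎

Taking $\mathcal O$ to be the open right half-plane tests for exponential instability. Other choices test decay rates and damping ratios.

One might hope to test fewer graphs, such as stars, or networks with two or three areas. The next theorem rules this out.

Call a family $\mathcal G$ of graphs on $[n]$ a *universal test* if the following holds for all dynamics satisfying Assumption 1. Whenever some Laplacian gives a pole in the open right half-plane, so does some Laplacian whose graph is a subgraph of a member of $\mathcal G$.

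**Theorem 7.** *Let $n\ge3$ and $f=1$. There are stable, proper, real rational $g_1,\dots,g_n$ satisfying Assumption 1 such that:*

1. *some weighting of the path $1$–$2$–$\cdots$–$n$ has a pole in the open right half-plane;*
2. *every interconnection with a pole in the closed right half-plane has finite weights, with $w_{i,i+1}>0$ for all $i<n$.*

*Consequently, $\mathcal G$ is a universal test if and only if each of the $n!/2$ Hamiltonian paths on $[n]$ is a subgraph of a member of $\mathcal G$.*

The proof is in Appendix B.

### 4.2 The exact uniform gain bound

The weights of the worst chain can also be eliminated. For diagonal $Z$, put
$$\kappa(Z)=\inf_L\sigma_{\min}(Z+L).$$
Then $\sup_L\|T_L(s)\|=1/(|f(s)|\kappa(Z(s)))$. By Lemma 1(b), $1/\kappa(Z)=\max_w\|S_w(Z)\|$. In particular, $\kappa(Z)=0$ exactly when some interconnection is $Z$-singular.

A *pattern* consists of an ordering $\pi$ of $[n]$ and real subspaces
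$$V_1,\dots,V_{n-1}\in\{\{0\},\ \mathbb R,\ j\mathbb R,\ \mathbb C\}.$$
Write $\delta_m(x)=x_{\pi(m+1)}-x_{\pi(m)}$, and let
$$\mathcal X=\{x\in\mathbb C^n:\ \delta_m(x)\in V_m\text{ for all }m\}.$$
This is a real Euclidean space of dimension at most $2n$, and $\operatorname{Im}(x^\top Zx)$ is a real quadratic form on it. Call an eigenvalue $\sigma$ of this form *admissible* if it has an eigenvector $x$ such that
$$J_m\overline{\delta_m(x)}\ge0\quad(m<n),\qquad\text{where } J_m=\sum_{l\le m}(Zx-j\sigma\overline x)_{\pi(l)}. \tag{3}$$

Let $\hat\kappa(Z)$ be the smallest modulus of an admissible eigenvalue over the $n!\,4^{n-1}$ patterns. It exists because (3) is automatic when all $V_m=\{0\}$.

**Theorem 8.** *For diagonal $Z$ we have $\kappa(Z)\le\hat\kappa(Z)$, with equality whenever $\kappa(Z)>0$. Under Assumption 1,*
$$\sup_L\|T_L\|_{\mathcal H_\infty}=\sup_{s\in\Omega,\ \operatorname{Re}s>0}\ \frac1{|f(s)|\,\hat\kappa(Z(s))}, \tag{4}$$
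*where both sides may be infinite.*

The proof is in Appendix C. It shows that, in a worst-case response, the flows on any two links of the chain are in phase, in antiphase or in quadrature. Formula (4) characterizes the hypothesis of [1, Section 4.1] that $\|T_L\|_{\mathcal H_\infty}\le\gamma$ for every Laplacian, and gives the least such $\gamma$.

**Remark.** The enumeration is exponential, and the underlying problem is hard. Let $Z=j\operatorname{diag}\{t_i\}$ with integers $t_i$. If $M\xi=0$, the real part of $\overline\xi^\top M\xi$ gives $\hat L\xi=0$, so for $\xi\neq0$ some area has $\sum t_i=0$. Conversely, an isolated area with zero sum is singular. Thus $\kappa(Z)=0$ exactly when a nonempty subset of the $t_i$ sums to zero, which is NP-hard to decide.

## 5 Application: Least-Damped Modes of Generator Networks

The linearized power network of [1] has $f=1/s$, with $g_i$ the generator dynamics, which may include turbines and controllers. By Theorem 3, each pole in $\Omega$ of a meshed grid is a pole of a longitudinal system of aggregate generators. By Theorem 6, under Assumption 1, longitudinal systems determine the infimal damping ratio subject to $\lambda_2(L)\ge\lambda$.

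For swing dynamics with no connectivity constraint, a worst path can be written down.

**Example.** Let $g_i=1/(m_is+d_i)$ with $m_i,d_i>0$, and suppose the ratios $\beta_i=d_i/m_i$ satisfy $\beta_1<\dots<\beta_n$. Fix $\omega>0$. On $(\beta_1/2,\beta_2/2)$, the function
$$\Phi(\alpha)=\sum_id_i+\omega^2\sum_i\frac{m_i}{\beta_i-2\alpha}$$
increases from $-\infty$ to $+\infty$. Let $\alpha_\star$ be its zero. Then every nonreal pole of modulus $\omega$, in every grid, decays at rate at least $\alpha_\star$. If $\alpha_\star<\omega$, this rate is attained on the path $2$–$3$–$\cdots$–$n$–$1$.

To check this, let $s$ be nonreal with $|s|=\omega$ and $\operatorname{Re}s=-\alpha$, and put $\epsilon_i=\beta_i-2\alpha$. The entries of $Z(s)$ are $z_i=m_i(\epsilon_is-\omega^2)$. When all $\epsilon_i\neq0$, the real numbers $q_i=|z_i|^2/(m_i\epsilon_i)$ sum to $\omega^2\Phi(\alpha)$.

A null vector $x\neq0$ of $Z(s)+L$ satisfies $\sum_i z_ix_i=0$ and $\sum_i m_i\epsilon_i|x_i|^2=0$. If $\alpha\ge\beta_2/2$, the bound is trivial. Otherwise these identities force $\epsilon_1<0$ and $x_1\ne0$, and Cauchy–Schwarz gives
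$$|z_1x_1|^2\le\Big(\sum_{i\ge2}q_i\Big)m_1|\epsilon_1||x_1|^2.$$
Hence $\Phi(\alpha)\ge0$, that is, $\alpha\ge\alpha_\star$.

For $\alpha=\alpha_\star$, take $x_i=\overline s+v_i$ with $v_i=-\omega^2/\epsilon_i$. Then $z_ix_i=q_i$ and $v_2<\dots<v_n<v_1$. Join each $i\ge2$ to its successor $i^+$ in this order, with the positive weight
$$(q_2+\dots+q_i)/(v_{i^+}-v_i).$$
Since $\sum_iq_i=0$, this path $P$ satisfies $(Z(s)+P)x=0$. Other graphs may attain the same rate.

## 6 Conclusions

Harmonic-mean aggregation was developed as an approximation for tightly connected networks. For undirected networks of SISO nodes, it also gives an exact description of the worst case: chains of aggregates produce every attainable pole in $\Omega$ and the largest gain and incoherence at each such frequency. Under Assumption 1, this yields a smallest universal family of test graphs and an exact uniform gain bound.

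Our argument increases weights and treats one frequency at a time. It therefore does not cover upper bounds on the weights, or criteria that combine frequencies, such as $\mathcal H_2$ norms and step-response peaks. We leave these for future work.

## Appendix A: Proof of Lemma 1

**(a)** For real $u$, the vector $R_wu$ is the unique minimizer of $\|x-u\|^2+E_w(x)$, and $\|R_wu\|\le\|u\|$. Let $w^m\to w$. Two facts hold term by term:

- if $x^m\to x$, then $E_w(x)\le\liminf E_{w^m}(x^m)$;
- if $E_w(x)<\infty$, then $E_{w^m}(x)\to E_w(x)$.

So every limit point of $R_{w^m}u$ minimizes the limiting functional and equals $R_wu$. This proves continuity. The statement about order follows from the conjugate identities
$$u^\top R_wu=\max_x\big(2u^\top x-\|x\|^2-E_w(x)\big),$$
$$\|x\|^2+E_w(x)=\sup_u\big(2u^\top x-u^\top R_wu\big).$$

**(b)** Put $K=\Pi^\top\Pi+\hat L\succ0$, so that $R_w=\Pi K^{-1}\Pi^\top$. Let $N=I+R_w(Z-I)$. Sylvester's determinant identity gives $\det N=\det M/\det K$.

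If $M$ is invertible, multiplication shows that $NS_w(Z)=R_w$. Hence
$$S_w(Z)=N^{-1}R_w,\qquad N^{-1}=I-S_w(Z)(Z-I).$$
The first identity gives continuity. The second shows that $\|S_w(Z)\|\to\infty$ when $N$ approaches a singular matrix.

**(c)** From a convergent sequence of chains, extract a subsequence with the same ordered areas. In the limit, links whose weights diverge merge consecutive areas, so the limit is a chain.

Now let $w\succeq L$ be a chain with link weights $c_l$. List the nodes area by area. Join consecutive nodes with weight $t$ inside an area, and with weight $c_l+\varepsilon$ between areas $l$ and $l+1$. Call this path $P_{\varepsilon,t}$.

For fixed $\varepsilon>0$, we claim that $P_{\varepsilon,t}\succeq L$ for large $t$. Otherwise there are unit vectors $x^t\perp\mathbf 1$, with $t\to\infty$, such that $E_{P_{\varepsilon,t}}(x^t)<E_L(x^t)\le\|L\|$. A limit point has the form $x=\Pi\xi$, is nonconstant, and satisfies
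$$E_w(x)+\varepsilon\sum_l(\xi_{l+1}-\xi_l)^2\le E_L(x).$$
This contradicts $w\succeq L$. Letting $\varepsilon\to0$, with $t\to\infty$ fast enough, gives the required sequence. ∎

## Appendix B: Proof of Theorem 7

We first construct a diagonal matrix for which exactly one interconnection is singular. We then realize it with stable dynamics.

**Step 1: eliminating a node.** For every interconnection $w'$ on $[k+1]$, there are an interconnection $w$ on $[k]$, a probability vector $\nu\in\mathbb R^k$ and $r\in[0,\infty]$ such that
$$E_{w'}(x,x_{k+1})=E_w(x)+r^{-1}(x_{k+1}-\nu^\top x)^2. \tag{5}$$
There are three cases.

- If the weights at node $k+1$ have sum $d\in(0,\infty)$, take $r=1/d$, $\nu_i=w'_{i,k+1}/d$ and $w_{il}=w'_{il}+d\nu_i\nu_l$.
- If $d=0$, take $r=\infty$ and any $\nu$.
- If some $w'_{i,k+1}=\infty$, take $r=0$ and $\nu=e_i$, and move the other edges of node $k+1$ to node $i$.

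Let $Z$ be diagonal of order $k$, and suppose $S=S_w(Z)$ exists. Let $Z'=\operatorname{diag}\{Z,1/y\}$ with $y\ne0$. For $r<\infty$ and input $(u,t)\in\mathbb C^k\times\mathbb C$, the network equations given by (5) are
$$x=S(u+J\nu),\qquad x_{k+1}=\nu^\top x+rJ=y(t-J).$$
Here $J$ is the flow from node $k+1$ to the other nodes.

Put $\zeta=\nu^\top S\nu+r$ and $B=\nu^\top Su$. The equations reduce to $(y+\zeta)J=ty-B$. So $w'$ is $Z'$-singular exactly when $y+\zeta=0$. Otherwise, for $\mu=(u,t)$,
$$\mu^\top S_{w'}(Z')\mu=u^\top Su+\frac{2tyB-B^2}{y+\zeta}+t^2\Big(y-\frac{y^2}{y+\zeta}\Big). \tag{6}$$
If $r=\infty$, then $w'$ is nonsingular, and (6) holds with $1/(y+\zeta)=0$.

**Step 2: a unique maximizer.** We claim that for each $k$ there are $Z_k=\operatorname{diag}\{1/y_i\}_{i\le k}$ and a path $P_k$ on $1$–$\cdots$–$k$ with these properties:

- no $y_i$ lies in $(-\infty,0]$;
- no interconnection is $Z_k$-singular;
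- over all $w$ and all probability vectors $\nu$, the maximum $h_k$ of $\operatorname{Im}\nu^\top S_w(Z_k)\nu$ is attained only at $(w,\nu)=(P_k,e_k)$;
- $h_k>0$ if $k\ge2$.

For $k=1$, take $y_1=1$. Given $Z_k$, put
$$K=\max_w\|S_w(Z_k)\|,\qquad \Lambda=10K,\qquad y=-\Lambda(1+j).$$
Since $|\operatorname{Im}\zeta|\le K$, we have $|y+\zeta|\ge9K$. So no interconnection is $Z'$-singular.

Let $\mu=(u,t)$ be a probability vector. Then $\|u\|\le1-t$ and $|B|\le K(1-t)$. The first two terms of (6) have total modulus at most
$$\Big(1+\frac{20\sqrt2}{9}+\frac19\Big)K(1-t)\le5K(1-t).$$

For the last term, write $y+\zeta=a-jb$, where $b=\Lambda-\operatorname{Im}\zeta\ge\Lambda-h_k>0$. Since $y^2=2j\Lambda^2$,
$$-\operatorname{Im}\Big(y-\frac{y^2}{y+\zeta}\Big)=\Lambda+\frac{2\Lambda^2a}{a^2+b^2}\le\Lambda+\frac{\Lambda^2}{\Lambda-h_k}=:h_{k+1}.$$
The inequality is strict for $r=\infty$. For finite $r$, equality holds exactly when $a=b=\Lambda-h_k$. By the induction hypothesis, this means
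$$w=P_k,\qquad\nu=e_k,\qquad r=2\Lambda-h_k-\operatorname{Re}e_k^\top S_{P_k}(Z_k)e_k>0.$$
By (5), $w'$ is then the path $P_{k+1}$ obtained by attaching node $k+1$ to node $k$ with weight $1/r$.

Altogether,
$$-\operatorname{Im}\mu^\top S_{w'}(Z')\mu\le5K(1-t)+t^2h_{k+1}.$$
Since $h_{k+1}>10K$, the right side is less than $h_{k+1}$ for $t<1$. So $(P_{k+1},e_{k+1})$ is the unique maximizer of the left side. Taking $Z_{k+1}=\overline{Z'}$ completes the induction.

**Step 3: a unique singular interconnection.** Take $k=n-1\ge2$, and append
$$y_n=-1-e_k^\top S_{P_k}(Z_k)e_k.$$
This number is nonreal because $h_k>0$. By Step 1, singularity for $\operatorname{diag}\{1/y_i\}_{i\le n}$ means
$$\nu^\top S_w(Z_k)\nu+r=e_k^\top S_{P_k}(Z_k)e_k+1.$$
The imaginary part forces $(w,\nu)=(P_k,e_k)$, and then $r=1$. So the only singular interconnection is one path $P$ on $1$–$\cdots$–$n$.

**Step 4: joining $y$ to positive values.** Fix $H>\max_i|y_i|$, and define the real polynomials
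$$p_i(\tau)=\operatorname{Re}y_i+\tau\operatorname{Im}y_i+H(1+\tau^2).$$
Then $p_i(j)=y_i$. For $0\le\theta<1$,
$$p_i(j\theta)=\theta y_i+\rho_i,\qquad\rho_i=(1-\theta)\big(\operatorname{Re}y_i+H(1+\theta)\big)>0.$$
These values are nonzero because $y_i\notin(-\infty,0]$.

We claim that no $w$ is singular for $\operatorname{diag}\{1/p_i(j\theta)\}$ when $0\le\theta<1$. At $\theta=0$ this matrix is positive definite. Let $\theta>0$, and suppose that $M\xi=0$ with $x=\Pi\xi\ne0$. Put
$$J_i=x_i/p_i(j\theta),\qquad x_i'=\theta y_iJ_i,\qquad D=\operatorname{diag}\{1/\rho_i\}.$$
Then $J=D(x-x')$ and $\Pi^\top J+\hat L\xi=0$. Hence $x=S_w(D)Dx'$, and
$$J=-L'x',\qquad L'=D-DS_w(D)D.$$

We have $L'\mathbf 1=0$. The inverse of an irreducible nonsingular M-matrix is positive. So $S_w(D)_{il}$ is positive when $i$ and $l$ lie in the same connected component of $w$, and zero otherwise. Thus $L'$ is the Laplacian of a disjoint union of complete graphs.

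But $(\operatorname{diag}\{1/y_i\}+\theta L')x'=0$ with $x'\ne0$, so Step 3 gives $\theta L'=P$. This is impossible for $n\ge3$, which proves the claim. By conjugation, the only singular pairs $(w,\tau)$ with $\tau$ in the segment $[-j,j]$ are $(P,\pm j)$.

**Step 5: realization.** Let $\mathcal W_0$ consist of the interconnections with some infinite weight or some $w_{i,i+1}=0$. It is compact and does not contain $P$. By continuity of $\Delta$, there is an open $\varepsilon$-neighborhood $U$ of $[-j,j]$ on which no $p_i$ vanishes and no $w\in\mathcal W_0$ is singular for $\operatorname{diag}\{1/p_i(\tau)\}$.

The set $U$ is convex and symmetric about the real axis. Hence the Riemann map $\varphi$ from the unit disc $\mathbb D$ onto $U$, with $\varphi(0)=0$ and $\varphi'(0)>0$, has real Taylor coefficients. Choose $t\in(0,1)$ with $j\in\varphi(t\mathbb D)$.

Let $\psi$ be a Taylor polynomial of $z\mapsto\varphi(tz)$ of high degree. By uniform convergence, $\psi$ maps the closed unit disc into $U$. By Hurwitz's theorem, it takes the value $j$ in $\mathbb D$. Set
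$$g_i(s)=p_i\Big(\psi\Big(\frac{1-s}{1+s}\Big)\Big).$$

These functions are real rational, proper and stable, and the closed right half-plane lies in $\Omega$. Assumption 1 holds at $s_1=1$, since $g_i(1)=p_i(0)>0$. The path $P$ has a pole in the open right half-plane. No member of $\mathcal W_0$ has a pole in the closed right half-plane. This proves items 1 and 2.

Relabelling the nodes shows that a universal test must cover every Hamiltonian path. The converse is Theorem 6. ∎

## Appendix C: Proof of Theorem 8

Fix a pattern. A nonzero $x\in\mathcal X$ is an eigenvector with eigenvalue $\sigma$ exactly when $\operatorname{Im}\eta^\top(Zx-j\sigma\overline x)=0$ for all $\eta\in\mathcal X$. Summation by parts gives
$$\eta^\top(Zx-j\sigma\overline x)=\eta_{\pi(n)}J_n-\sum_{m<n}\delta_m(\eta)J_m.$$
So the eigenvector condition is
$$J_n=0,\qquad\operatorname{Im}(vJ_m)=0\quad\text{for all }v\in V_m,\ m<n. \tag{7}$$

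Next, consider a chain whose areas are consecutive blocks in the order $\pi$, and let $x=\Pi\xi$. Taking partial sums of rows shows that
$$M\xi=j\sigma\Pi^\top\overline x \tag{8}$$
holds exactly when $J_n=0$ and $J_m=c_m\delta_m(x)$ at each position $m$ between two areas. Here $c_m$ is the weight of the link at that position.

**Proof that $\kappa\le\hat\kappa$.** Let $\sigma$ be admissible, with eigenvector $x$. Join $\pi(m)$ to $\pi(m+1)$ with infinite weight if $\delta_m(x)=0$, and with weight $J_m/\delta_m(x)$ otherwise. By (3) these weights are nonnegative, and the resulting chain $w$ satisfies (8).

If $w$ is singular, then $\kappa=0$. Otherwise $x=j\sigma S_w(Z)\overline x$, so $|\sigma|\,\|S_w(Z)\|\ge1$. In both cases $\kappa\le|\sigma|$.

**Proof of equality when $\kappa>0$.** No interconnection is singular. By compactness and the proof of Theorem 4(b), some chain $w$ has $\|S_w(Z)\|=1/\kappa$.

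The Autonne–Takagi factorization gives a unit vector $u$ with $S_w(Z)\overline u=u/\kappa$. Put $x=e^{j\pi/4}u$. Then $x=j\kappa S_w(Z)\overline x$, so $x=\Pi\xi$ and (8) holds with $\sigma=\kappa$.

Keep $x$ fixed and consider
$$w'\mapsto\operatorname{Im}\big(\overline x^\top S_{w'}(Z)\overline x\big).$$
This function is at least $-1/\kappa$ everywhere and equals $-1/\kappa$ at $w$. By (8), its derivative at $w$ with respect to the link weight $c_m$ is $\kappa^{-2}\operatorname{Im}(\delta_m(x)^2)$. The derivative vanishes if $c_m>0$, so $\delta_m(x)$ is then real or purely imaginary.

Order the nodes area by area and choose:

- $V_m=\{0\}$ inside an area;
- $V_m=\mathbb C$ at a link of weight zero;
- $V_m\in\{\mathbb R,j\mathbb R\}$ containing $\delta_m(x)$ at a link of positive weight.

Then $x\in\mathcal X$. Since $J_n=0$ and $J_m=c_m\delta_m(x)$ at every link, both (7) and (3) hold. So $\kappa$ is an admissible eigenvalue, and $\hat\kappa\le\kappa$.

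**Proof of (4).** Let $\Omega_+=\{s\in\Omega:\operatorname{Re}s>0\}$, and put $\ell(s)=|f(s)|\kappa(Z(s))$. The left side of (4) equals $\sup_{\Omega_+}1/\ell$. Since $\kappa\le\hat\kappa$, it is at least the right side.

Suppose the right side is $\gamma<\infty$. At each point of $\Omega_+$, either $\ell=0$, or $\kappa=\hat\kappa$ and $\ell\ge1/\gamma$. The function $\ell$ is continuous because $\kappa$ is 1-Lipschitz in $Z$. The set $\Omega_+$ is connected, and $\ell(s_1)>0$ by Assumption 1. Hence $\ell\ge1/\gamma$ throughout $\Omega_+$, which proves (4). ∎
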